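# Should All Offspring Use the Same Mutation Rate? Sharp Thresholds for the (1+λ) EA on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the (1+λ) EA on OneMax when each of the λ offspring has its own static mutation probability in $[0,1/2]$. We ask whether equal probabilities minimize the expected number of generations from a uniformly random start.

For large $n$, the answer changes at $\lambda^*=C\sqrt{\ln n}\,\ln\ln n/\ln\ln\ln n$, where $C\approx3.6$ is an explicit constant. If $\lambda\le(1-\varepsilon)\lambda^*$, every optimal choice consists of exactly equal rates. If $(1+\varepsilon)\lambda^*\le\lambda\le\exp(n^{1/20})$, no optimal choice does. Slightly above the threshold, exactly one offspring deviates, and it flips an unbounded number of bits on average. For $\lambda\to\infty$ with $\lambda\le\ln n$, we also determine the second-order term of the optimal runtime.

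The same mechanism applies if all offspring draw their mutation strength from one static distribution. For large $n$, we show that one-bit flips are optimal precisely up to a population size of $\lfloor\sqrt{8\ln n}\rfloor$ or one less. This refutes the order $\Theta(\log n)$ conjectured by Buzdalov and Doerr.

**Keywords** Runtime Analysis; Populations; Mutation

## 1 Introduction

Precise runtime analysis makes it possible to tune evolutionary algorithms by proof. Witt [Wit13] showed that the rate $1/n$ is asymptotically optimal for the (1+1) EA on linear functions. For the (1+λ) EA on OneMax with rate $c/n$ and constant $c$, Gießen and Witt [GW17] obtained

$$(1\pm o(1))\left(\frac{e^c}{c}\cdot\frac{n\ln n}{\lambda}+\frac12\cdot\frac{n\ln\ln\lambda}{\ln\lambda}\right)$$

expected generations.

The exact optimum depends on lower order terms, as the computations of Chicano et al. [CSWA15] show. For constant λ, Gießen and Witt [GW18] approximated the runtime by the sum of inverse drifts. They found numerically that the best $c$ exceeds 1 and grows with λ. For $\lambda=c=1$, Hwang and Witt [HW19] showed that the error of this sum is logarithmic. For $\lambda=1$, Wang [Wan26] proved that the best $c$ exceeds 1.

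Larger mutations are known to pay off far from the optimum [DDY20, BD20]. Fitness-dependent and self-adjusting rates exploit this, and for large λ so does the static rate $\ln(\lambda)/(2n)$ [BLS14, DGWY19]. The self-adjusting scheme of [DGWY19] uses two rates per generation in order to learn a good one. Another option is to sample the mutation strength from a fixed distribution [DLMN17]. Buzdalov and Doerr [BD21] optimized such distributions numerically for $n\le100$. They conjectured that one-bit flips are optimal up to a threshold in λ, whose order they guessed to be $\Theta(\log n)$.

The explanation offered in [GW18] for the growth of the best rate is that a larger population can afford more exploration. This raises a question that seems not to have been asked: *should the offspring share the exploration equally?* We give each offspring its own static rate and optimize all λ rates jointly.

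The answer comes from a trade-off. Giving one offspring a high rate costs about $en\ln n/\lambda^2$ generations near the optimum. It saves up to $\Theta(n/J^2)$ generations at the beginning, where $J=\ln\lambda/\ln\ln\lambda$ is the progress that the others make anyway. For large $n$ and rates in $[0,1/2]$, we prove the following.

- Equal rates are exactly optimal for $\lambda\le(1-\varepsilon)\lambda^*$, and not optimal for $(1+\varepsilon)\lambda^*\le\lambda\le\exp(n^{1/20})$ (Theorem 8). The threshold $\lambda^*=(\ln n)^{1/2+o(1)}$ is about the square root of the population size at which the linear speed-up ends.
- For $(\ln n)^\alpha\le\lambda\le\ln n$ with constant $\alpha>1/2$, unequal rates reduce the second-order term of the runtime from $n/(2J)$ to $n/\log_2(\lambda^2/\ln n)$, and no further (Theorem 10).

The same trade-off locates the threshold of Buzdalov and Doerr at $\sqrt{8\ln n}$ (Theorem 11).

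Section 2 defines the algorithm and collects tools. Section 3 reduces the runtime with unequal rates to the drift, and Section 4 approximates the contribution of a single offspring. Section 5 contains the three main results and a comparison with published computations.

## 2 Preliminaries

### 2.1 Algorithm

We minimize OneMax, the number of one-bits, and call this number the *level* of a string. Algorithm 1 is parametrized by distributions $D_1,\dots,D_\lambda$ on $\{0,\dots,n\}$.

**Algorithm 1** (1+λ) EA with individual mutation operators

1. Choose the parent uniformly from $\{0,1\}^n$.
2. Independently for $i=1,\dots,\lambda$, draw $r\sim D_i$ and create an offspring by flipping a uniformly random set of $r$ bits of the parent.
3. Replace the parent by a best offspring unless it is worse, and go to step 2.

Let $T$ be the *expected* number of generations until level 0 is reached. Put $S=\sum_iD_i(1)$. We assume $S>0$, since otherwise $T=\infty$.

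Except in Lemma 1 and Section 5.3, we use standard bit mutation: $D_i=\mathrm{Bin}(n,c_i/n)$ for a vector $\mathbf c\in[0,n/2]^\lambda$. Then $S=\sum_is(c_i)$, where
$$s(c)=c(1-c/n)^{n-1}$$
increases up to $c=1$ and decreases afterwards. A vector is *optimal* if it minimizes $T(\mathbf c)$, and *constant* if all its entries are equal.

Asymptotic notation refers to $n\to\infty$ and is uniform in the vectors and levels considered. By passing to subsequences, we may always assume that λ is constant or tends to infinity.

### 2.2 Drift and Hitting Times

Let $X_t$ be the level after $t$ generations. For a level $k\ge1$ we write
$$x=k/n,\qquad y=1-2x,\qquad \rho=\frac{x}{1-x},\qquad\theta=\ln(1/\rho).$$
The *progress* of an offspring is $k$ minus its level. Let $Q_{k,j}$ be the probability that some offspring has progress at least $j$. The drift is $\Delta(k)=\sum_jQ_{k,j}$. Such sums range over $1\le j\le k$, and we often use that $k-j+1\ge k/j$ in this range.

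Let $V_k$ be the expected runtime from level $k$, let $w_k=V_k-V_{k-1}$, and let $N_k$ be the expected number of generations spent on level $k$. Conditioning on the first step and on a visit to level $k$, respectively, gives
$$\sum_jQ_{k,j}w_{k-j+1}=1,\qquad N_k=\frac{\Pr(k\text{ is visited})}{Q_{k,1}}. \tag{1}$$
See [DK21] for the use of visit probabilities. A step of length at least $j$ from level $k$ occurs during the run with probability at most $Q_{k,j}/Q_{k,1}$.

Mark the quantities of a second instance of Algorithm 1 by primes. Then $T'=\sum_kN'_k$, and telescoping $V$ along the second process gives $T=\sum_{k,j}N'_kQ'_{k,j}w_{k-j+1}$. With (1), we get the standard perturbation identity
$$T'-T=\sum_{k,j}N'_k\,(Q_{k,j}-Q'_{k,j})\,w_{k-j+1}. \tag{2}$$
In particular, the derivative with respect to a parameter is $\partial T=-\sum_{k,j}N_kw_{k-j+1}\,\partial Q_{k,j}$. Such derivatives are used for the (1+1) EA in [Wan26].

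Let $\pi_{k,j}(r)$ be the probability that flipping $r$ random bits on level $k$ gives progress at least $j$.

**Lemma 1** *For arbitrary distributions $D_i$, the following holds.*

*(i) If $x\le1/4$, then $\pi_{k,j}(r)\le2\rho^j$ for all $r$, and $\pi_{k,1}(r)=O(x^2)$ for $r\ne1$. If $1/4\le x\le3/4$, an offspring has level at most $n/8$ with probability $e^{-\Omega(n)}$.*

*(ii) $Q_{k,1}\ge1-e^{-xS}$, so $1/Q_{k,1}\le1+1/(xS)$. If $x\le1/4$, then $\Delta(k)\le xS+O(\lambda x^2)$.*

*(iii) Let $\lambda\le\ln n$. If $S\ge1/\ln^2n$, then $Q_{k,1}$ and $1/N_k$ are $(1\pm O(1/\ln n))xS$ for $k\le n/\ln^4n$, and hence $T\ge(1-o(1))n\ln n/S$. Otherwise $T=\Omega(n\ln^2n)$.*

*Proof.* (i) The $r$-bit flip is a symmetric kernel, so its transition probabilities between levels satisfy $\binom nkP(k,l)=\binom nlP(l,k)$. Thus $P(k,l)\le\binom nl/\binom nk\le\rho^{k-l}$ for $l<k$, which gives the first and last claims. Moreover, $P(k,k-1)\le\rho P(k-1,k)$. For $r\ge2$, a move from $k-1$ to $k$ flips at least $r/4$ one-bits. By Markov's inequality, this has probability at most $4x$.

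(ii) This follows from $\pi_{k,1}(1)=x$ and (i).

(iii) Let $S\ge1/\ln^2n$. The estimate of $Q_{k,1}$ follows from (ii). For $j\ge2$, level $k$ is skipped from level $k'=k+j-1\le n/4$ with probability at most
$$Q_{k',j}/Q_{k',1}=O\big((\rho')^{j-1}\ln^3n\big),\qquad \rho'=\frac{k'}{n-k'}\le\min\{1/3,\,2jx\}.$$
These bounds sum to $O(x\ln^3n)=O(1/\ln n)$. Starting outside $[n/4,3n/4]$, or skipping $k$ from inside this interval, has probability $e^{-\Omega(n)}$. Now apply (1) and sum over $k$.

If $S<1/\ln^2n$, a generation on a level in $[1,3n/4]$ finds the optimum with probability at most $\max\{S/n,\lambda/\binom n2\}\le1/(n\ln^2n)$. □

Let $Z_k(c)$ be the progress of standard bit mutation with rate $c/n$, and let $q_{k,j}(c)=\Pr(Z_k(c)\ge j)$. By independence of the bits,
$$E\big(z^{Z_k(c)}\big)\le\exp\big(cx(z-1)+c(1-x)(1/z-1)\big)\qquad(z>0). \tag{3}$$
For a standard normal variable $\xi$, put $\psi(t)=E(\xi-t)^+$. The monotonicity statements below follow the arguments of [Wit13] and [GW18, Lemma 4].

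**Lemma 2** *For standard bit mutation, the following holds.*

*(i) $\Delta(k)$ is non-decreasing in $k$, and $0\le w_k\le1/Q_{k,1}$.*

*(ii) For $x<1/2$ and $b\ge0$, we have $E(Z_k(c)-b)^+\le e^{-\theta b}/\theta$.*

*(iii) For $c>0$ and $b\ge0$, we have $-1-c^{3/2}/n\le E(Z_k(c)-b)^+-\sqrt c\,\psi\big((b+cy)/\sqrt c\big)\le1$.*

*(iv) $T\ge(1-2^{-n})n/S$.*

*Proof.* (i) Turn a zero-bit of the parent into a one-bit. Under the same flips, the progress does not decrease, so Δ is monotone. In an offspring with rate $p\le1/2$, this bit is now a one with probability $1-p\ge p$. So the next level is stochastically non-decreasing in $k$, and $w_k\ge0$. The upper bound follows from (1).

(ii) The right-hand side of (3) equals 1 at $z=e^\theta$. Hence $\Pr(Z_k(c)\ge t)\le e^{-\theta t}$, which we integrate over $t\ge b$.

(iii) Let $\xi_i$ be independent centered variables of total variance $\sigma^2$. By [Gol10], the distribution functions of $\sum_i\xi_i/\sigma$ and $\xi$ have $L^1$-distance at most $\sum_iE|\xi_i|^3/\sigma^3$. Our variable has mean $-cy$, variance $\sigma^2=c(1-c/n)$ and centered summands bounded by 1. So $E(Z_k(c)-b)^+$ is within 1 of $E(\sigma\xi-cy-b)^+$. Replacing $\sigma$ by $\sqrt c$ increases the latter, by at most $c^{3/2}/n$.

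(iv) An offspring with rate $p\le1/2$ is optimal with probability $p^k(1-p)^{n-k}\le p(1-p)^{n-1}$. So each generation succeeds with probability at most $S/n$. □

By (iv) and continuity, optimal vectors and best constant vectors exist. Both are *competitive*, by which we mean $T(\mathbf c)\le T(1,\dots,1)$. Summing the bounds on $w_k$ gives $T(1,\dots,1)=O(n+n\ln n/\lambda)$. Hence competitive vectors have $S=\Omega(1/\ln n)$.

## 3 Reducing the Runtime to the Drift

We need a version of [GW18, Theorem 3] that allows unequal and unbounded parameters. As there, we use a level-dependent cut-off for the step length.

**Theorem 3** *If $\ln\lambda\le n^{1/20}$ and $S\ge1/\ln^2n$, then*
$$T(\mathbf c)=I(\mathbf c)\pm O(n^{17/20}),\qquad\text{where } I(\mathbf c)=\sum_{k\le n/2}\frac1{\Delta(k)}.$$

*Proof.* Put $K=\ln(n\lambda)$ and $\varphi_k=1/\Delta(k)$. Both $\varphi_k$ and $w_k$ lie in $[0,1+1/(xS)]$. Hence $I=O(n\ln^3n)$, and concentration of $X_0$ gives $T=V_{\lfloor n/2\rfloor}\pm O(\sqrt n\ln^2n)$.

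So let the process start at $\lfloor n/2\rfloor$. Before the optimum is found, $(X_t-X_{t+1})\varphi_{X_t}$ has conditional expectation 1. Therefore
$$I-V_{\lfloor n/2\rfloor}=E\sum_t\ \sum_{l=X_{t+1}+1}^{X_t}(\varphi_l-\varphi_{X_t}),$$
and the double sum lies in $[0,I]$.

Let $k_0=n^{1/4}/S$. Call a step from level $k$ *long* if its length is at least

- $2$, for $k\le k_0$;
- $5K$, for $k_0<k\le n/4$;
- $2\sqrt{nK}$, for $n/4<k\le n/2$.

In the last two ranges, an offspring makes a long step with probability at most $(n\lambda)^{-5}$, by Lemma 1(i) and Hoeffding's inequality. The same bound holds in the first range if $c>40K$, since (3) with $z=2$ gives $q_{k,2}(c)\le e^{-c/8}$. For $0<c\le40K$ in the first range, the choice $z=1/(cx)$ gives
$$q_{k,2}(c)\le(cx)^2e^{1-c+c^2x}=O(Kx^2s(c)).$$
Summing $Q_{k,j}/Q_{k,1}$ over the levels, a long step occurs with probability $O(Kk_0^2/n+n^{-2})$. Such runs contribute $O(K\sqrt n\ln^7n)$ to the expectation.

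Consider a run without long steps. Steps from the first range contribute nothing. Any other step contributes at most its length times $\varphi_{X_{t+1}+1}-\varphi_{X_t}$. These are decrements of the monotone function $\varphi$ over disjoint intervals, so their sum is at most the largest value of $\varphi$ involved.

In the second range, $X_{t+1}+1\ge k_0/(5K)$, so this value is $O(Kn^{3/4})$. In the third range it is $O(\ln^2n)$. The total is $O(K^2n^{3/4}+\sqrt{nK}\ln^2n)=O(n^{17/20})$. □

## 4 Approximating the Contribution of One Offspring

From now on, let
$$L=\ln\max\{\lambda,16\},\qquad J=L/\ln L,\qquad\eta=L^{-3},\qquad\zeta=(\ln L)^{-2}.$$
Call offspring $i$ a *worker* if $c_i\in[1/2,3/2]$, and an *explorer* otherwise. Throughout this section, $\lambda\le\ln n$.

If $S=\Omega(\lambda)$, then Lemma 1(ii) gives $1/\Delta(k)=1/(xS)\pm O(1)$ for $x\le\eta$. By Theorem 3,
$$T(\mathbf c)=\frac{nH}{S}+R\pm O(\eta n),\qquad R=\sum_{\eta n<k\le n/2}\frac1{\Delta(k)}, \tag{4}$$
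where $H=\sum_{k\le\eta n}1/k=\ln n\pm O(\ln L)$.

We first show that the workers together advance by about $J$ per generation, as they do for equal rates [GW17].

**Lemma 4** *Let $\lambda\to\infty$. Let $M_k$ be the maximum of 0 and the progress values of between $\lambda/3$ and λ workers. Then $\Pr(M_k<J/5)\le\exp(-\lambda^{1/6})$ for $x\ge\eta$, and $E|M_k-J|=o(J)$ for $x\ge\zeta$.*

*Proof.* Flipping $j$ one-bits and nothing else suffices for progress $j$, and flipping at least $j$ bits is necessary. So for a worker and $j\le k$,
$$\Omega\big((x/(2j))^j\big)\le q_{k,j}(c)\le(3/2)^j/j!. \tag{5}$$
For $x\ge\eta$ and $j=\lceil J/5\rceil$, the lower bound is at least $\lambda^{-4/5-o(1)}$. Independence gives the first claim.

Fix $\varepsilon\in(0,1)$. For $x\ge\zeta$ and $j=\lceil(1-\varepsilon)J\rceil$, the lower bound is $\lambda^{-1+\varepsilon-o(1)}$, so $M_k\ge j$ with probability $1-o(1)$. For $j=\lceil(1+\varepsilon)J\rceil$, we have $E(M_k-j)^+\le\lambda\sum_{i>j}(3/2)^i/i!=o(1)$. □

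**Lemma 5** *A competitive vector has $O(\lambda^2/(J\ln n))=o(\lambda)$ explorers, and $S=(1\pm o(1))\lambda/e$.*

*Proof.* Since $T=O(n\ln n/\lambda)$, Lemma 1(iii) gives $S=\Omega(\lambda)$. The all-ones vector has $R=O(n/J)$, by Lemma 4 or, for constant λ, by Lemma 1(ii). Comparing the two vectors in (4) yields $nH\big(1/S-1/(\lambda s(1))\big)=O(n/J)$. Thus
$$\sum_i\big(s(1)-s(c_i)\big)=O\big(\lambda^2/(J\ln n)\big).$$
All summands are non-negative, and those of explorers are $\Omega(1)$. □

The benefit of an explorer will be described by the function
$$G(a)=\int_a^\infty\frac{a\,\psi(t)}{a+\psi(t)}\,dt\qquad(a>0).$$

**Lemma 6** *The function $G$ is continuous, tends to 0 at 0 and at ∞, and has a unique maximizer $a^*$.*

*Proof.* The first two claims follow by dominated convergence. Prékopa's theorem [Pré73] states that marginals of log-concave functions are log-concave. It shows that ψ, a twice integrated normal density, is log-concave. Sums of log-convex functions are log-convex, so $(1/a+1/\psi(t))^{-1}$ is log-concave on $\{0<a\le t\}$. By the same theorem, $G$ is log-concave, and its maximizers form an interval. As $G$ is real analytic and not constant, this interval is a point. □

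Put $\gamma=G(a^*)$. Numerical integration gives $a^*\approx0.26$ and $\gamma\approx0.106$. The proofs do not use these values.

**Lemma 7** *Let $\lambda\to\infty$, and fix $\lambda-1$ offspring, at least $\lambda/3$ of them workers. Let $\Gamma(c)$ be the decrease of $R$ when an offspring with parameter $c$ is added. Put $a=J/\sqrt c$, with $G(\infty)=0$, and let $A\subset(0,\infty)$ be a fixed compact set.*

*(i) $\Gamma(c)\le(G(a)+o(1))\,n/(2J^2)$, uniformly in $c\in[0,n/2]$.*

*(ii) Equality holds if $a\in A$ and all fixed offspring are workers.*

*(iii) If $a\in A$ and some fixed parameter $c'$ has $J/\sqrt{c'}\in A$, then (i) holds with $G(a)-\kappa$ in place of $G(a)$, for a constant $\kappa=\kappa(A)>0$.*

*Proof.* The case $c=0$ is trivial. Let $M_k$ be the maximum of 0 and the progress values of the fixed offspring, and let $g_k=E(Z_k(c)-M_k)^+$. Level $k$ contributes
$$\frac1{E(M_k)}-\frac1{E(M_k)+g_k} \tag{6}$$
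to $\Gamma(c)$. We use the variable $u=yJ$, whose values have spacing $2J/n$. Fix a constant $U\ge1$.

Let $u>U$. By Lemma 4, Lemma 2(ii) and $\theta\ge2y$,
$$g_k\le E(Z_k(c)-J/5)^++E(J/5-M_k)^+\le\frac{J}{2u}e^{-2u/5}+J\exp(-\lambda^{1/6}).$$
Since (6) is $O(g_k/J^2)$, these levels contribute $\big(O(e^{-2U/5})+o(1)\big)n/J^2$.

Let $u\le U$. Lemma 4 gives $E(J-M_k)^+=o(J)$. Together with Lemma 2(iii), this yields
$$E(M_k)\ge J(1-o(1)),\qquad g_k\le J\,(h_a(u)+o(1)),\qquad h_a(u):=\frac{\psi(a+u/a)}{a}.$$
Under the assumptions of (ii), both are equalities, because $E|M_k-J|=o(J)$.

Expression (6) decreases in $E(M_k)$ and increases in $g_k$. So it is at most $\big(h_a/(1+h_a)+o(1)\big)/J$, with equality in case (ii). The function $h_a/(1+h_a)$ is monotone in $u$ and bounded by 1, so its Riemann sums on $[0,U]$ converge uniformly in $a$. The substitution $t=a+u/a$ gives
$$\int_0^\infty\frac{h_a(u)}{1+h_a(u)}\,du=G(a).$$
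Letting $U\to\infty$ proves (i) and (ii).

For (iii), let $\beta=\min_{a\in A}h_a(1)>0$. For $u\le1$,
$$E(M_k)\ge E\max\{J,Z_k(c')\}-o(J)\ge J(1+\beta-o(1)).$$
On $[0,1]$ we may therefore divide the integrand by $1+\beta$. This lowers the integral by at least $\kappa=(\beta/(1+\beta))^2$. □

## 5 Determining the Optimal Mutation Rates

### 5.1 The threshold for equal rates

Define
$$\lambda^*=\sqrt{\frac{e}{2\gamma}}\cdot\frac{\sqrt{\ln n}\,\ln\ln n}{\ln\ln\ln n}.$$

**Theorem 8** *There is a constant $t_0>1$ such that the following holds for every constant $\varepsilon>0$ and all sufficiently large $n$.*

*(i) If $\lambda\le(1-\varepsilon)\lambda^*$, every optimal vector is constant.*

*(ii) If $(1+\varepsilon)\lambda^*\le\lambda\le\exp(n^{1/20})$, no optimal vector is constant. Changing one entry of a best constant vector saves $\Omega(n/\ln^2\lambda)$ expected generations.*

*(iii) If $(1+\varepsilon)\lambda^*\le\lambda\le t_0\lambda^*$, every optimal vector has $\lambda-1$ equal entries $1+o(1)$ and one entry $(1\pm o(1))(J/a^*)^2$.*

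An approximation such as (4) cannot show that two rates are exactly equal. For this we need a further lemma, which works with the exact runtime.

**Lemma 9** *Let $\lambda\le(\ln n)^{1-\delta}$ for a constant $\delta\in(0,1)$, and let $n$ be large. In an optimal vector, all workers have the same parameter $c$, and $1<c\le1+O(\lambda^{1+\delta}/\ln n)$.*

*Proof.* Evaluate the weights $\nu_{k,j}=N_kw_{k-j+1}(1-Q_{k,j})\ge0$ at the optimal vector and keep them fixed. Define
$$f_{k,j}(z)=-\ln(1-q_{k,j}(z)),\qquad\Phi(z)=\sum_{k,j}\nu_{k,j}f_{k,j}(z).$$
Since $1-Q_{k,j}=\prod_i(1-q_{k,j}(c_i))$, identity (2) gives $\partial T/\partial c_i=-\Phi'(c_i)$. So the parameters of all workers are critical points of the *same* function Φ. We show that Φ is strictly concave on $[1/2,3/2]$.

Write $q_{k,j}(z)=\sum_rp_r(z)\pi_{k,j}(r)$ with $p_r(z)=\Pr(\mathrm{Bin}(n,z/n)=r)$. On our interval, $p_r$ and its first two derivatives are $O(3^r/r!)$, and $1-q_{k,j}\ge p_0=\Omega(1)$. As $\pi_{k,j}(r)\le\binom rjx^j$, the function $q_{k,j}$ and its first two derivatives are $O((3x)^j/j!)$.

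For $j=1$, the term $r=1$ is $xs(z)$. The other terms contribute $O(x^2)$, since they require two flipping one-bits. Also $s''(z)=(z-2)e^{-z}+o(1)\le-1/10$, while $p_1'(1)=0$ and $p_r'(1)>0$ for $r\ge2$.

Put $B_{k,1}=x^2$ and $B_{k,j}=(3x)^j/j!$ for $j\ge2$. The preceding estimates give
$$f''_{k,j}(z)\le-\frac{x}{10}\mathbf 1_{j=1}+O(B_{k,j}),\qquad0\le f'_{k,j}(1)=O(B_{k,j}). \tag{7}$$

We first bound the negative part of $\Phi''$. By Lemma 5, $S=\Theta(\lambda)$. For $k\le n/\ln^4n$, equation (1) and Lemmas 1 and 2 give
$$w_kQ_{k,1}\ge1-\sum_{j\ge2}2\lambda\rho^j\Big(1+\frac j{xS}\Big)=1-O(x).$$
With Lemma 1(iii), we get $\nu_{k,1}=\Omega((\lambda x)^{-2})$ on these levels. Hence $\sum_k\nu_{k,1}x=\Omega(n\ln n/\lambda^2)$.

Next we claim that $\sum_{k,j}\nu_{k,j}B_{k,j}=O(n\lambda^{\delta-1})$. The upper bounds on $N_k$ and $w_{k-j+1}$ give
$$\nu_{k,j}=O(j)\cdot\big((\lambda x)^{-2}+(1-Q_{k,j})\big).$$
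Since $\sum_jjB_{k,j}=O(x^2)$, the first summand contributes $O(n/\lambda^2)$, and the claim follows for constant λ.

Let $\lambda\to\infty$ and consider the second summand. The terms with $j>J$ contribute $O(\sum_{j>J}j3^j/j!)=\lambda^{-1+o(1)}$ per level. For $j\le J$, applying (5) to the at least $\lambda/2$ workers gives
$$1-Q_{k,j}\le\frac1{\sum_iq_{k,j}(c_i)}=O\big((2e/x)^jj!/\lambda\big).$$
So these terms contribute $O(\sum_{j\le J}j(6e)^j/\lambda)=\lambda^{-1+o(1)}$ per level. This proves the claim.

As $\lambda^{1+\delta}=o(\ln n)$, (7) now yields $\Phi''\le-\Omega(n\ln n/\lambda^2)$ and $\Phi'(1)=O(n\lambda^{\delta-1})$. The term $k=j=2$ shows that $\Phi'(1)>0$. So the critical point is unique and lies in the stated range. □

*Proof of Theorem 8.* For constant λ, an optimal vector has no explorers by Lemma 5, and Lemma 9 applies.

Next let $\lambda\to\infty$ with $\lambda\le\ln n$, and put
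$$\Lambda=\frac{\lambda^2}{2eJ^2\ln n}.$$
This quantity increases with λ, and $\gamma\Lambda\to t^2$ if $\lambda/\lambda^*\to t\in(0,\infty)$.

Take a competitive vector and vary one entry $c$. By (4) and Lemma 5,
$$T=T_0-\frac{en\ln n}{\lambda^2}\big(v(c)\pm o(1+\Lambda)\big),\qquad v(c)=e\,s(c)+\Lambda\,\frac{2J^2\,\Gamma(c)}{n}, \tag{8}$$
where $T_0$ does not depend on $c$. We have $v(1)\ge1$, and Lemma 7(i) gives
$$v(c)\le e\,s(c)+\Lambda\big(G(J/\sqrt c)+o(1)\big).$$

Suppose that $\Lambda=O(1)$ and that $c$ belongs to an explorer in an optimal vector. Comparison with the entry 1 gives $v(c)\ge1-o(1)$. If $c\le J$, then $G(J/\sqrt c)=o(1)$ and $e\,s(c)\le1-\Omega(1)$, which is impossible. Hence $c>J$, so $s(c)=o(1)$ and
$$\Lambda\,G(J/\sqrt c)\ge1-o(1). \tag{9}$$

In case (i), we have $\gamma\Lambda\le1-\Omega(1)$, so (9) excludes explorers. Lemma 9 completes this case.

Consider case (ii) with $\lambda\le\ln n$, where $\gamma\Lambda\ge1+\varepsilon$. A best constant vector consists of workers by Lemma 5, so its entries have $v\le1+o(\Lambda)$. By Lemma 7(ii), the entry $(J/a^*)^2$ has $v\ge(\gamma-o(1))\Lambda$. By (8), switching to it saves $\Omega(n/J^2)$ generations.

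For case (iii), let $A=\{a:G(a)\ge\gamma/2\}$ and $\kappa=\kappa(A)$. Choose $t_0>1$ with $t_0^2<3/2$ and $t_0^2(1-\kappa/\gamma)<1$. An optimal vector has an explorer by (ii) and Lemma 9. By (9), every explorer has $J/\sqrt c\in A$. If there were two, Lemma 7(iii) would give $v(c)\le t_0^2(1-\kappa/\gamma)+o(1)$, contradicting $v(c)\ge1-o(1)$.

So there is exactly one explorer. By Lemma 7(ii) and optimality, $G(J/\sqrt c)\to\gamma$, and therefore $J/\sqrt c\to a^*$ by Lemma 6. Lemma 9 describes the other entries.

It remains to prove (ii) for $\lambda>\ln n$. A best constant vector $(c,\dots,c)$ has $I=O(n)$ and $s(c)\ge\lambda^{-3}$, so $c\le4L$. For $k\le n/2$, Jensen's inequality and (3) with $z=2$ give
$$\Delta(k)\le\log_2(1+\lambda e^{c/4})\le3L.$$
Replace one entry by $(90L)^2$. On the $\Omega(n/L)$ levels with $0\le y\le1/(90L)$, Lemma 2(iii) shows that the new drift is at least $90L\psi(1)-2\ge6L$. This lowers $I$ by $\Omega(n/L^2)$.

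Elsewhere the drift retains at least a fraction $1-1/\lambda$ of its value, because $1-(1-q)^\lambda$ is concave in λ. This raises $I$ by $O(n/\lambda)=o(n/L^2)$. Since $n/L^2\ge n^{9/10}$, Theorem 3 transfers the saving to $T$. □

### 5.2 The gain from unequal rates

Further above the threshold, many explorers become affordable, and they change the second-order term.

**Theorem 10** *Let $\lambda\to\infty$ with $\lambda\le\ln n$, and put $m=\max\{1,\lambda^2/\ln n\}$. Then*
$$\min_{\mathbf c\ \mathrm{constant}}T(\mathbf c)=\frac{en\ln n}{\lambda}+(1\pm o(1))\frac n{2J},$$
$$\min_{\mathbf c}T(\mathbf c)=\frac{en\ln n}{\lambda}+(1\pm o(1))\frac nJ\int_0^1\frac{dt}{1+m^{t/J}}.$$
*If $\lambda\ge(\ln n)^\alpha$ for a constant $\alpha>1/2$, the last term is $(1\pm o(1))\,n/\log_2m$.*

*Proof.* Put $d(x)=\max\{J,(\ln m)/\theta\}$. For $0<t<1$, we have $J/d(x)>t$ exactly when $x<1/(1+m^{t/J})$. Therefore
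$$\int_0^{1/2}\frac{dx}{d(x)}=\frac1J\int_0^1\frac{dt}{1+m^{t/J}}.$$
This is $\Omega(1/L)$, because $m\le\lambda$. For $m>1$ it equals $\ln\big(2/(1+m^{-1/J})\big)/\ln m$, which gives the last statement.

Errors of size $o(n/L)$ are thus negligible. In (4), we have $S\le\lambda s(1)$ and $nH/(\lambda s(1))=en\ln n/\lambda\pm o(n/L)$. If at least $\lambda/3$ offspring are workers, Lemma 4 shows that the levels with $x\notin[\zeta,1/2-\zeta]$ contribute $O(\zeta n/J)=o(n/L)$ to $R$. So we only need the drift for $x\in[\zeta,1/2-\zeta]$, where $\theta\ge4\zeta$.

A best constant vector and the all-ones vector both consist of workers, so their drift is $(1\pm o(1))J$. They give the lower and the upper bound in the first formula, respectively.

An optimal vector has $O(m)$ explorers by Lemma 5. With $d=d(x)$, Lemmas 4 and 2(ii) give
$$\Delta(k)\le d+o(J)+O(m)\,e^{-\theta d}/\theta\le(1+o(1))d.$$
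This proves the lower bound in the second formula.

For the upper bound, assign each of the parameters $1,2,\dots,\lfloor L^2\rfloor$ to $\lfloor m/L^5\rfloor$ offspring, and assign 1 to the rest. Compared with the all-ones vector, $nH/S$ grows by $O(n/L^3)$. Fix $\varepsilon\in(0,1/3)$. It suffices to show $\Delta(k)\ge(1-3\varepsilon-o(1))d$.

If $d=J$, the workers achieve this. Otherwise $\ln m=\theta d\ge4\zeta J$, so $m\to\infty$ and $\lfloor m/L^5\rfloor=m^{1-o(1)}$. Choose $c=\lceil(1-2\varepsilon)d/y\rceil\le L^2$, and put $\mu=cy=(1-2\varepsilon+o(1))d$.

As in [GW18], we approximate $Z_k(c)$ by the difference $\tilde Z$ of independent Poisson variables with means $cx$ and $c(1-x)$. Coupling bit by bit, the total variation distance is at most $c^2/n=o(1/m)$. The variable $\tilde Z$ has mean $-\mu$ and variance $c=o(\mu^2)$. Its mass function [Ske46] satisfies $\Pr(\tilde Z=j)=e^{-\theta j}\Pr(\tilde Z=-j)$. By Chebyshev's inequality,
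$$\Pr\big(\tilde Z\ge(1-\varepsilon)\mu\big)\ge e^{-\theta(1+\varepsilon)\mu}\Pr\big(|\tilde Z+\mu|\le\varepsilon\mu\big)\ge\tfrac12m^{-1+\varepsilon}.$$
So with probability $1-o(1)$, one of the offspring with parameter $c$ makes progress at least $(1-3\varepsilon)d$. □

### 5.3 The threshold for one-bit flips

We now turn to the model of [BD21], in which $D_1=\dots=D_\lambda=D$ for an arbitrary distribution $D$. Here the question is when all offspring should flip exactly one bit.

**Theorem 11** *There is a constant $C_0$ such that the following holds for all sufficiently large $n$. The distribution with $D(1)=1$ is the unique minimizer of $T$ if $\lambda^2\le8\ln n-C_0\ln\ln n$. It is not a minimizer if $\lambda^2\ge8\ln n$.*

At most one integer λ lies between these bounds. So one-bit flips are optimal exactly for $\lambda\le\lambda_1(n)$, where $\lambda_1(n)$ is $\lfloor\sqrt{8\ln n}\rfloor$ or one less.

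The constant 8 comes from a bound on the total drift that holds for all mutation strengths at once. Put $P_k=\Pr(X_0\ge k)$, and let $Y_r$ denote a sum of $r$ independent random signs.

**Lemma 12** *For every $r$, we have $W_r:=\sum_{k,j}P_k\,\pi_{k,j}(r)\le n/8+O(\sqrt n)$.*

*Proof.* Start from the all-zeros string, and switch each bit to one at an independent uniform time in $[0,1]$. The number of switches up to time $1/2$ is distributed as $X_0$. Independently of this number, the string after $k$ switches is uniform on level $k$.

Fix a set of $r$ positions. If $i$ of them are ones, flipping the set gives progress $2i-r$. So $W_r$ is the expected sum of $(2i-r)^+$, evaluated after each switch up to time $1/2$. Put
$$F(b)=\sum_{i\le b}(2i-r)^+\le\tfrac14\big((2b-r+1)^+\big)^2.$$
The switches of the fixed positions contribute
$$E\,F(\mathrm{Bin}(r,1/2))\le\tfrac14E\big[((Y_r+1)^+)^2\big]\le r/8+O(\sqrt n).$$
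For any other position, consider its time together with the $r$ fixed ones. Its rank among them is uniform, and independent of the number $B$ of these $r+1$ times that lie below $1/2$. So it contributes
$$\frac{E\,F(B-1)}{r+1}\le\frac{E\big[(Y_{r+1}^+)^2\big]}{4(r+1)}=\frac18.\qquad\square$$

*Proof of Theorem 11.* Unprimed quantities refer to one-bit flips, so $w_k=1/(1-(1-x)^\lambda)$ and $N_k=P_kw_k$. Define
$$b_k(r)=(1-x)^{\lambda-1}\pi_{k,1}(r)\,w_k+\sum_{j\ge2}\pi_{k,j}(r)\,w_{k-j+1}.$$

Let $\lambda^2\ge8\ln n$, and move a small probability from strength 1 to strength $n$. By (2), the derivative of $T$ in this direction is $\lambda\sum_kN_k(b_k(1)-b_k(n))$. The inequality of arithmetic and geometric means gives $1/w_k=x\sum_{i=0}^{\lambda-1}(1-x)^i\ge\lambda x(1-x)^{(\lambda-1)/2}$. Hence
$$\sum_kN_kb_k(1)\le\frac n{\lambda^2}\sum_k\frac{P_k}k\le\frac n{\lambda^2}(\ln n-0.1),$$
because $\sum_kP_k/k=\ln(n/2)+0.577\ldots+o(1)$. Flipping all bits gives progress $2k-n$, so
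$$\sum_kN_kb_k(n)\ge E\sum_{k\le X_0}(2k-n-1)^+\ge E\Big[\frac{Y_n^2-1}4\,\mathbf 1_{Y_n>0}\Big]\ge\frac{n-1}8.$$
Thus the derivative is negative for large $n$.

Now let $\lambda^2\le8\ln n-C_0\ln\ln n$, and let primes refer to a distribution with $D(1)<1$. Since $T\le(1+o(1))n\ln n/\lambda$, Lemma 1(iii) shows that $T'>T$ if $D(1)<1/2$. So assume $D(1)\ge1/2$.

The function $q\mapsto1-(1-q)^\lambda$ lies below its tangent at $\pi_{k,j}(1)$. Inserting this into (2) gives
$$T'-T\ge\lambda\sum_{r\ne1}D(r)\sum_kN'_k\big(b_k(1)-b_k(r)\big). \tag{10}$$
By Lemma 1(iii), the levels $k\le n/\ln^4n$ alone yield
$$\sum_kN'_kb_k(1)\ge\frac n{\lambda^2}\big(\ln n-O(\ln\ln n)\big).$$

Fix $r\ne1$ and put $t=\lambda(k-j+1)/(2n)$. By (1) and Lemma 1(ii),
$$N'_kw_{k-j+1}\le P_k(1-e^{-t})^{-2}\le P_k(1+5/t^2).$$
Hence $\sum_kN'_kb_k(r)\le W_r+5\sum_{k,j}P_k\pi_{k,j}(r)/t^2$. We bound the last sum using Lemma 1(i).

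- For $x\le1/4$, we have $t\ge\lambda x/(2j)$ and $\sum_jj^2\pi_{k,j}(r)=O(x^2)$. Each such level contributes $O(1/\lambda^2)$.
- For $x>1/4$, the terms with $x>3/4$ or $k-j+1\le n/8$ total $e^{-\Omega(n)}$.
- The remaining terms have $t\ge\lambda/16$ and total $O(W_r/\lambda^2)$.

By Lemma 12, $\sum_kN'_kb_k(r)\le n/8+O(n/\lambda^2)$. So every inner sum in (10) is at least
$$\frac n{\lambda^2}\Big(\ln n-\frac{\lambda^2}8-O(\ln\ln n)\Big),$$
which is positive if $C_0$ is large enough. □

Although Theorem 11 is asymptotic, its conclusion agrees with the thresholds computed in [BD21] for small $n$, as Table 1 shows.

**Table 1** Largest λ for which one-bit flips are optimal

| $n$ | 8 | 11 | 16 | 23 | 32 | 64 | 91 | 100 |
|---|---|---|---|---|---|---|---|---|
| Computed in [BD21] | 3 | 3 | 4 | 4 | 4 | 5 | 5 | 5 |
| $\lfloor\sqrt{8\ln n}\rfloor$ | 4 | 4 | 4 | 5 | 5 | 5 | 6 | 6 |

## Conclusions

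We have shown that, for large $n$, tuning a single static rate of the (1+λ) EA on OneMax loses nothing if $\lambda\le(1-\varepsilon)\lambda^*$. From $(1+\varepsilon)\lambda^*$ up to $\exp(n^{1/20})$, the offspring should divide the work, beginning with a single explorer. For one-bit flips, the corresponding threshold is $\sqrt{8\ln n}$.

For $\lambda\le\ln n$, the gain concerns lower order terms only. The formula for $\lambda^*$ involves iterated logarithms and should not be read as a numerical prediction for moderate $n$. We have not determined where the second and later explorers appear, nor whether the optimal vector is unique up to order.
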